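# Stability Threshold and Iteration Lower Bounds of Constant-Step Projected Gradient Descent for Sparse Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the guarantee of Lv, Cui and Liu for projected gradient descent (PGD) in vector autoregressive (VAR) models can be improved when the regularizer is the $\ell_1$-norm and the step size is constant. We consider Gaussian VAR(1) models of dimension $d\to\infty$, with $n\le d/2$ samples and a spectral density bounded away from zero and infinity. The transition matrix has $s$ non-zero entries, each much larger than $\sqrt{\log d/n}$, and every column holds $o(s)$ of them.

For every such model we locate the critical step size. Below it, PGD converges linearly to the statistical error from every feasible start. Above it, PGD oscillates forever from some feasible start. With the best step size, the number of iterations needed from the worst start is
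$$\Big(1+\frac{s\log(ed/n)}{n}\Big)\Big(1+\frac dn\,e^{-\Theta(n/s)}\Big)$$
up to a factor $O(\log d)$. For $s\le d^{1-\varepsilon}$, fast convergence therefore requires order $s\log d$ samples, although $n\gg\log d$ suffices for accurate estimation when the entries have constant size. When the stationary covariance is the identity and $s=o(d)$, we also find the constants: a fixed step size $\mu\in(0,2)$ has its threshold at $n=4s\log(d/s)/(2-\mu)$. Finally, a diagonal example shows a nearly $d$-fold slowdown from the zero start, for all step sizes allowed by the earlier guarantee.

## 1 Introduction

VAR models are a standard tool for learning networks from time series. When there are more series than observations, the transition matrix must be structured, and sparsity is the most common structure. Statistical error bounds are available for the $\ell_1$-norm [2, 3], for general norms [4] and for general convex constraints [5].

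Less is known about the cost of computing these estimates. For regression with one response, Agarwal, Negahban and Wainwright [6] prove that PGD converges linearly to the statistical error. Oymak, Recht and Soltanolkotabi [7] show that a constant multiple of the samples needed for recovery already gives a dimension-free rate. Lv, Cui and Liu [1] carry this analysis over to VAR models. Their Theorem 1 gives a dimension-free rate when $n\gtrsim\kappa^2\omega^2$, where $\kappa$ is the condition number of the spectral density and $\omega$ is the Gaussian width of the descent cone. They call this requirement sharp by comparison with the phase transition for independent measurements.

That comparison does not give a lower bound, because each time step of a VAR model supplies $d$ equations. For a matrix with $s\le d$ non-zero entries, $\omega^2$ is of order $s\log d$. Yet if each column has boundedly many non-zero entries, the matrix can be estimated from $n\gg\log d$ samples. This leaves an exponentially wide range of sample sizes to which one might hope to extend the guarantee.

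In this paper, we show that no such extension is possible, and we describe what happens in this range. Under the assumptions in the abstract, we first identify the critical step size of each model (Theorem 1). We then bound the worst-case iteration count from below for all constant step sizes, and give an upper bound of the same form (Theorem 2).

For identity covariance and $s=o(d)$, we compute the threshold explicitly (Theorem 3). In particular, if $s=d^{\alpha}$ and $n=2bs\log d$ with fixed $\alpha\in(0,1)$ and $b>0$, the best step size needs $d^{(1-\alpha-b)_++o(1)}$ iterations. Last, we construct a model on which the slowdown occurs from the zero start (Theorem 4).

The analysis rests on an energy of two consecutive iterates that is non-increasing at every step size. We borrow this device from the theory of symmetric neural networks with parallel updates [8, 9]. A related two-point functional is used for unconstrained gradient descent in [10]. The new step is a sharp analysis of this energy on an $\ell_1$-ball shared by many columns.

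## 2 Problem formulation

We observe a stationary trajectory $x_0,\dots,x_n\in\mathbb R^d$ of
$$x_{t+1}=\Gamma_\star^Tx_t+e_{t+1},\qquad e_t\overset{iid}{\sim}\mathcal N(0,\Sigma_e).$$
In matrix form, $Y=X\Gamma_\star+E$, where $X=[x_0,\dots,x_{n-1}]^T$, $Y=[x_1,\dots,x_n]^T$ and $E=[e_1,\dots,e_n]^T$. For a matrix $U$, the norms $\|U\|_1$ and $\|U\|_\infty$ are entrywise, $\|U\|$ is the spectral norm, and $U_j$ is the $j$-th column.

The estimator in [1] minimizes $f_n(\Gamma)=\|Y-X\Gamma\|_F^2/(2n)$ over $\mathcal K=\{\Gamma:\|\Gamma\|_1\le\|\Gamma_\star\|_1\}$. It is computed by the PGD update
$$\Gamma_{k+1}=\mathcal P_{\mathcal K}\big(\Gamma_k-\mu\nabla f_n(\Gamma_k)\big),\qquad\Gamma_0\in\mathcal K,\tag{1}$$
where $\mathcal P_{\mathcal K}$ is the Euclidean projection.

We consider sequences of models with $d\to\infty$. "With high probability" means with probability tending to one.

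**Assumption 1** (Stability and boundedness). *The spectral radius of $\Gamma_\star$ is less than one. At all frequencies, the spectral density satisfies $\kappa_{\min}I\preceq2\pi f_x\preceq\kappa_{\max}I$, where $\kappa_{\min},\kappa_{\max}>0$ are fixed.*

Put $\kappa=\kappa_{\max}/\kappa_{\min}$. By [2, Proposition 2.3], the covariance $\Sigma_x$ of $x_t$ and the covariance of $\mathrm{vec}(X^T)$ have their eigenvalues in $[\kappa_{\min},\kappa_{\max}]$. The identity $\Sigma_x=\Gamma_\star^T\Sigma_x\Gamma_\star+\Sigma_e$ gives $\|\Sigma_e\|\le\kappa_{\max}$ and $\|\Gamma_\star\|\le\sqrt\kappa$.

Let $S$ be the support of $\Gamma_\star$ and $s=|S|\ge1$. Let $r$ be the largest number of non-zero entries in a column, and let $\gamma$ be the smallest non-zero magnitude.

**Assumption 2** (Sparsity). *We have $n\le d/2$, $r=o(s)$ and $\log d=o(\gamma^2n)$.*

Since $r\gamma^2\le\kappa$, it follows that $r\log d=o(n)$. Also $s\to\infty$. We write
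$$\theta=\frac{\log(ed/n)}n,\qquad\chi=1+s\theta,\qquad\xi=\sqrt{\frac{s\log d}n}.$$
Here $\xi$ is the usual statistical error in Frobenius norm, and $\xi=o(\gamma\sqrt s)$.

To measure running time, fix any sequence $\delta\to0$ with $\sqrt{\log d/n}=o(\delta\gamma)$. The accuracy $\delta\gamma s$ lies between the statistical $\ell_1$-error $\sqrt s\,\xi$ and the error of the zero matrix.

**Definition 1** (Settling time). *$T(\mu)$ is the least integer $K\ge0$ such that $\|\Gamma_k-\Gamma_\star\|_1\le\delta\gamma s$ for all $k\ge K$ and all $\Gamma_0\in\mathcal K$. It is infinite if there is no such integer. We set $T_\star=\inf_{\mu>0}T(\mu)$.*

As in [1, Theorem 1], every feasible start is allowed. The infimum permits the step size to depend on the data and on $\Gamma_\star$.

## 3 Stability threshold and iteration complexity of PGD

Let $H=X^TX/n$ and $\|U\|_H^2=\langle U,HU\rangle$. Two quantities govern PGD. The first is the curvature in excess of what the step size tolerates:
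$$\beta(\mu)=\max_{a\in\mathbb R^d,\ \|a\|_1\le1}\Big\{\|a\|_H^2-\frac2\mu\|a\|_2^2\Big\}.\tag{2}$$
It is non-negative and non-decreasing in $\mu$.

For the second, let $\sigma=\mathrm{sign}(\Gamma_\star)$ and
$$\Psi(P)=-\langle\sigma,P\rangle-\|P_{S^c}\|_1 .$$
To first order, $\Psi(P)$ is the $\ell_1$-budget released by moving from $\Gamma_\star$ to $\Gamma_\star+P$. Let $\hat s$ be the least number such that $\Psi(P)\le\sqrt{\hat s}\,\|P\|_H$ for all $P\in\mathbb R^{d\times d}$. This is a signed version of the effective sparsity used in Lasso theory [11]. We show below that $\hat s\asymp s$.

Throughout, $c,C>0$ depend only on $\kappa_{\min}$, $\kappa_{\max}$ and the parameters declared fixed in a statement. Let $\bar\Gamma_k$ be obtained from $\Gamma_k$ by projecting each column onto the Euclidean ball of radius $\sqrt\kappa$. This clipping is applied to the output only.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix $\eta\in(0,1]$. With high probability, the following statements hold for all $\mu>0$.*

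*(a) If $\hat s\,\beta(\mu)\ge1+\eta$, there is $\Gamma_0\in\mathcal K$ such that, for every $k\ge0$,*
$$\|\Gamma_{k+1}-\Gamma_k\|_1\ge c\gamma s,\qquad\max_{i\in\{k,k+1\}}\|\Gamma_i-\Gamma_\star\|_F\ge c\gamma\sqrt s .$$
*In particular, $T(\mu)=\infty$.*

*(b) If $\hat s\,\beta((1+\eta)\mu)\le1-\eta$, put $\rho=1-c\mu/\chi$. For every $\Gamma_0\in\mathcal K$ and $k\ge\chi/\mu$,*
$$\max\Big\{\frac{\|\Gamma_k-\Gamma_\star\|_1}{\sqrt s},\ \|\bar\Gamma_k-\Gamma_\star\|_F\Big\}\le C\big(\rho^k\|\Gamma_0-\Gamma_\star\|_F+\xi\big).$$
*In particular, $T(\mu)\le C(\chi/\mu)\log d$.*

The next theorem shows that the time scale $\chi/\mu$ cannot be shortened, and then optimizes over $\mu$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. With high probability, $T(\mu)\ge c\chi/\mu$ for all $\mu>0$, and*
$$c\chi\Big(1+\frac dn\,e^{-Cn/s}\Big)\le T_\star\le C\chi\Big(1+\frac dn\,e^{-cn/s}\Big)\log d.\tag{3}$$

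**Remark 1** (Sharpness). Let $s\le d^{1-\varepsilon}$ for a fixed $\varepsilon>0$. Then (3) gives $T_\star\ge d^{\varepsilon/2}$ when $n\le c\varepsilon s\log d$, and $T_\star=O(\log d)$ when $n\ge Cs\log d$. Since $\omega^2\le Cs\log d$ [12], the order $\omega^2$ in [1] cannot be lowered for any of these models. For $n\le s$, the lower bound is of order $sd\log(ed/n)/n^2$.

**Remark 2** (The threshold is computational). The step size $\mu=1/\|H\|$ always satisfies Theorem 1(b), because $\beta(2\mu)=0$. So PGD reaches the statistical error whenever Assumptions 1 and 2 hold. For example, take $\Gamma_\star=\frac12\mathrm{diag}(I_s,0)$, $\Sigma_e=I$ and $s=\lfloor\sqrt d\rfloor$. Accuracy needs only $n\gg\log d$, while fast convergence needs $n\gtrsim\sqrt d\log d$.

The cause is the shared constraint. Shrinking all columns releases a budget $B$ at a cost $B^2/\hat s$. A single column can spend that budget on an oscillation worth $\beta(\mu)B^2$. Theorem 1 says that this comparison decides stability.

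**Remark 3** (Comparison with related works). The convergence theorems in [1, 3, 6] give sufficient conditions, and [6] reports oscillation at small sample sizes in experiments. Tyagi and Efimov [5] refine the sample requirement through a spectral-norm chaining functional, but they study the exact minimizer.

The closest lower bound we know is [7, Theorem 2.5]. It shows, for one response without noise, that small steps are locally slow. It does not exclude large steps. Theorem 2 covers all constant step sizes. It also shows that the agreement between statistical and computational thresholds found in [7] fails when many responses share one $\ell_1$-ball.

**Remark 4** (Scope). The lower bounds concern the update (1). We make no claim about varying step sizes, momentum, or a separate constraint for each column.

## 4 Exact constants for identity covariance

For $g\sim\mathcal N(0,1)$ and $\tau\ge0$, define
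$$\psi_0(\tau)=P(|g|>\tau),\qquad\psi_i(\tau)=\mathbb E(|g|-\tau)_+^i\quad(i\ge1),\qquad h(\tau)=\frac{\tau\psi_0(\tau)}{\psi_1(\tau)} .$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $\Sigma_x=I$ and $s=o(d)$. Fix $\eta\in(0,1)$ and let $\mu$ be deterministic. Define $\Lambda$ in the following two cases.*

*(i) If $\mu\in(0,2)$ is fixed, let $\Lambda=\dfrac{4s\log(d/s)}{(2-\mu)n}$.*

*(ii) If $\mu\to0$ and $\mu\ge(2+\eta)n/d$, let $\Lambda=\dfrac{s\,h(\tau)}n$, where $\psi_0(\tau)=\dfrac{2n}{\mu d}$.*

*There is a fixed $\eta'>0$ such that the following holds with high probability. If $\Lambda\ge1+\eta$, the condition of Theorem 1(a) holds with $\eta'$ in place of $\eta$. If $\Lambda\le1-\eta$, the condition of Theorem 1(b) holds with $\eta'$ in place of $\eta$.*

**Remark 5** (The step size of [1]). For $\mu=1/\kappa_{\max}$, the threshold for these models is
$$n=\frac{4\kappa_{\max}}{2\kappa_{\max}-1}\,s\log(d/s).$$
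The coefficient lies between $2$ and $4$. At the other extreme, if $n=o(s)$, case (ii) shows that the step size $(2+\eta)n/d$ already produces oscillation.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $\Sigma_x=I$. Let $s=d^{\alpha+o(1)}$ and $n=(2b+o(1))s\log d$, where $\alpha\in[0,1)$ and $b>0$ are fixed. Then*
$$\frac{\log T_\star}{\log d}\longrightarrow(1-\alpha-b)_+\quad\text{in probability.}$$

## 5 Slow convergence from the zero initial point

The starting point in Theorem 1(a) depends on the data. The next example shows that PGD can enter the oscillation from $\Gamma_0=0$. It suffices that one series has a constant factor more variance than the others. Let
$$\Gamma_\star=\tfrac12\,\mathrm{diag}(I_s,0),\qquad\Sigma_e=\mathrm{diag}\big(\tfrac34I_s,\ I_{d-s-1},\ v\big),\qquad v\ge10.\tag{4}$$
Here $\Sigma_x=\mathrm{diag}(I_{d-1},v)$, and Assumption 1 holds with $\kappa_{\min}=1/3$ and $\kappa_{\max}=v$.

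**Theorem 4.** *Fix $\varepsilon\in(0,1/2)$. There are constants $v\ge10$ and $c>0$, depending only on $\varepsilon$, with the following property. Suppose $s\le d^{\varepsilon/4}$, $\log d=o(n)$ and $n\le\frac{\varepsilon}{50}s\log d$. In the model (4), with high probability, PGD started at zero satisfies*
$$\max_{i\in\{k,k+1\}}\|\Gamma_i-\Gamma_\star\|_F\ge c\|\Gamma_\star\|_F$$
*for all $\mu\le1/\kappa_{\max}$ and all $k\le d^{1-2\varepsilon}$.*

The range $\mu\le1/\kappa_{\max}$ is the one allowed in [1, Remark 4].

# Supplementary Material

Constants may change between lines, and $d$ is taken sufficiently large. No result of [1] is used in the proofs.

## A Proof of main theorems

Put $Z=X^TE/n$, $\Delta_k=\Gamma_k-\Gamma_\star$ and $\mathcal D=\mathcal K-\Gamma_\star$. Then $\nabla f_n(\Gamma_k)=H\Delta_k-Z$. Since $\|\Gamma_\star+U\|_1\ge\|\Gamma_\star\|_1-\Psi(U)$, every $U\in\mathcal D$ satisfies
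$$\Psi(U)\ge0,\qquad\|U\|_1\le2\sqrt s\,\|U\|_F.\tag{5}$$

For two matrices $U,V$, write $P=(U+V)/2$ and $Q=(U-V)/2$. Define the symmetric energy
$$\begin{aligned}\mathcal E(U,V)&=\tfrac12\|U-V\|_F^2+\mu\langle U,HV\rangle-\mu\langle Z,U+V\rangle\\&=2\|Q\|_F^2-\mu\|Q\|_H^2+\mu\|P\|_H^2-2\mu\langle Z,P\rangle.\end{aligned}\tag{6}$$
Set $\Delta_{-1}=\Delta_0$ and $\mathcal E_k=\mathcal E(\Delta_k,\Delta_{k+1})$. Let $P^{(k)},Q^{(k)}$ correspond to the pair $(\Delta_k,\Delta_{k+1})$. The following lemmas are proved in Section C.

**Lemma 1.** *For every $\mu>0$, $k\ge0$ and $W\in\mathcal D$,*
$$\mathcal E_k+\tfrac12\|\Delta_{k+1}-W\|_F^2\le\mathcal E(\Delta_k,W).\tag{7}$$
*The sequence $(\mathcal E_k)_{k\ge-1}$ is non-increasing, and*
$$\|\Delta_k-\Delta_0\|_F^2\le2k(\mathcal E_{-1}-\mathcal E_{k-1}).\tag{8}$$

**Lemma 2.** *Under Assumptions 1 and 2, with high probability,*
$$\tfrac12\kappa_{\min}\|a\|_2^2-C\theta\|a\|_1^2\le\|a\|_H^2\le2\kappa_{\max}\|a\|_2^2+C\theta\|a\|_1^2\quad\text{for all }a\in\mathbb R^d,\tag{9}$$
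$$\|Z\|_\infty+\|H-\Sigma_x\|_\infty+r^{-1/2}\|(H-\Sigma_x)\sigma\|_\infty\le C\sqrt{\log d/n}.\tag{10}$$

From now on we work on this event.

**Lemma 3.** *We have $cs\le\hat s\le Cs$, and $\hat s=(1+o(1))s$ if $\Sigma_x=I$. Uniformly over all $P,Q$ with $P\pm Q\in\mathcal D$,*
$$\|P\|_1\le C\sqrt s\,\|P\|_H,\qquad\|Q\|_1\le C\sqrt s\,(\|P\|_H+\|Q\|_F),\tag{11}$$
$$\sum_j\|Q_j\|_1^2\le(1+o(1))\,\hat s\,\|P\|_H^2+o(s)\,\|Q\|_F^2.\tag{12}$$

For such $P,Q$, (10) and (11) give $|\langle Z,P\rangle|\le C\xi\|P\|_H$. Applying (2) to each column of $Q$ in (6), we obtain
$$\mathcal E(P+Q,P-Q)\ge\mu\Big(\tfrac12\|P\|_H^2-\beta(\mu)\|Q\|_1^2-C\xi^2\Big).\tag{13}$$

### A.1 Proof of Theorem 1

**Part (a).** Write $\beta=\beta(\mu)$. We construct a feasible pair of negative energy.

Choose $P^\circ$ with $\Psi(P^\circ)=1$ and $\|P^\circ\|_H^2\le(1+\eta/4)/\hat s$. Both $\Psi$ and $\|\cdot\|_H^2$ are sums over columns. By deleting columns and rescaling, we may therefore assume that every column contributes non-negatively to $\Psi$. Then $\|P_j^\circ\|_1\le2\sqrt r\|P^\circ_j\|_2$. Since $r\theta\to0$, (9) gives
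$$\|P^\circ\|_F^2\le C\|P^\circ\|_H^2\le C/s.$$

For real numbers $y,p$ with $|y|\ge\gamma$,
$$|y+p|\le|y|+\mathrm{sign}(y)\,p+2(|p|-\gamma)_+\le|y|+\mathrm{sign}(y)\,p+\frac{p^2}{2\gamma}.$$
Take $P=BP^\circ$ with $B=c_1\gamma s$. If $c_1$ is small enough, then
$$\|\Gamma_\star+P\|_1\le\|\Gamma_\star\|_1-B+\frac{CB^2}{\gamma s}\le\|\Gamma_\star\|_1-(1-\eta/8)B.$$
Let $a$ attain the maximum in (2). Let $Q$ have first column $(1-\eta/8)Ba$ and all other columns zero. Then $P\pm Q\in\mathcal D$.

Start PGD at $\Delta_0=P+Q$. By (7) with $W=P-Q$, and since $1/\hat s\le\beta/(1+\eta)$,
$$\frac{\mathcal E_0}\mu\le-B^2\beta\Big[(1-\eta/8)^2-\frac{1+\eta/4}{1+\eta}\Big]+C\xi\gamma\sqrt s.$$
The bracket is at least $\eta/8$. Moreover $B^2\beta\ge c\gamma^2s$ and $\xi=o(\gamma\sqrt s)$. Hence
$$\mathcal E_k\le\mathcal E_0\le-\mu\eta B^2\beta/10\qquad\text{for all }k\ge0.$$
Comparing with (13) gives $\|Q^{(k)}\|_1^2\ge\eta B^2/20$. This is the first claim. The second follows from (5).

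**Part (b).** Test (2) on a coordinate vector. Since $H_{11}\ge\kappa_{\min}-o(1)$ and $\hat s\to\infty$, the hypothesis implies $\mu\le C$.

Fix $k$, write $P=P^{(k)}$ and $Q=Q^{(k)}$, and put $w_k^2=\|P\|_H^2+\|Q\|_F^2$. The hypothesis gives
$$\|Q\|_H^2\le\frac{2}{(1+\eta)\mu}\|Q\|_F^2+\frac{1-\eta}{\hat s}\sum_j\|Q_j\|_1^2.$$
By (12) and $\mu\le C$,
$$2\|Q\|_F^2-\mu\|Q\|_H^2+\mu\|P\|_H^2\ge\Big(\frac{2\eta}{1+\eta}-o(1)\Big)\|Q\|_F^2+\mu(\eta-o(1))\|P\|_H^2\ge c\mu w_k^2.$$
By (10) and (11), both $|\langle Z,P\rangle|$ and $|\langle Z,\Delta_k\rangle|$ are at most $C\xi w_k$. Thus
$$\mathcal E_k\ge\mu(cw_k^2-C\xi^2).\tag{14}$$

Now take $W=0$ in (7). Its right side is $\frac12\|\Delta_k\|_F^2-\mu\langle Z,\Delta_k\rangle$. By (14), $\mu|\langle Z,\Delta_k\rangle|\le\frac12\mathcal E_k+C\mu\xi^2$. Therefore
$$\mathcal E_k\le\|\Delta_k\|_F^2-\|\Delta_{k+1}\|_F^2+C\mu\xi^2.\tag{15}$$
By (9) and (11),
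$$\|\Delta_{k+1}\|_F^2\le C(\|P\|_H^2+\theta\|P\|_1^2)+2\|Q\|_F^2\le C\chi w_k^2.$$
Together with (14) and (15), this yields
$$(1+c\mu/\chi)\|\Delta_{k+1}\|_F^2\le\|\Delta_k\|_F^2+C\mu\xi^2.$$
Choose the constant in $\rho$ small enough that $\rho\ge1/2$ and $\rho^2\ge(1+c\mu/\chi)^{-1}$. Then
$$\|\Delta_k\|_F^2\le\rho^{2k}\|\Delta_0\|_F^2+C\chi\xi^2.\tag{16}$$

Monotonicity of the energy removes the factor $\chi$. Let $K=\lceil\chi/\mu\rceil$ and $k\ge K$. Summing (15) over the $K$ preceding steps gives
$$K\mathcal E_k\le\|\Delta_{k-K}\|_F^2+CK\mu\xi^2.$$
Since $\rho^{-K}\le C$, (14) and (16) imply
$$w_k\le C(\rho^k\|\Delta_0\|_F+\xi).$$
The $\ell_1$-bound now follows from (11).

The columns of $\Gamma_\star$ lie in the ball of radius $\sqrt\kappa$. Using (9), $\min(1,y^2)\le y$ for $y\ge0$, and $s\theta\le\xi^2$, we get
$$\|\bar\Gamma_k-\Gamma_\star\|_F^2\le\sum_j\min\{4\kappa,\|P_j+Q_j\|_2^2\}\le C\big(w_k^2+\sqrt\theta\,\|P\|_1\big)\le C(w_k^2+\xi^2).$$
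This is the Frobenius bound.

Finally, $\|\Delta_0\|_F\le2\sqrt\kappa\,s$, $s\le d^2$ and $\delta\gamma\gg\sqrt{\log d/n}\ge d^{-1/2}$. The $\ell_1$-error is therefore at most $\delta\gamma s$ once $k\ge K$ and $\rho^k\le d^{-2}$. This bounds $T(\mu)$. ∎

### A.2 Proof of Theorem 2

We use the elementary estimates
$$\psi_i(\tau)\asymp\frac{e^{-\tau^2/2}}{(1+\tau)^{i+1}}\quad(0\le i\le4),\qquad\psi_2(\tau)\le e^{-\tau^2/2}.\tag{17}$$
Both follow from $\psi_i(\tau)=\sqrt{2/\pi}\,e^{-\tau^2/2}\int_0^\infty u^ie^{-\tau u-u^2/2}\,du$.

**Lemma 4.** *Let $\tau\ge0$ be deterministic. With high probability, for all $a\in\mathbb R^d$,*
$$\|Xa\|_2\le\sqrt{\kappa_{\max}}\Big[\tau\|a\|_1+\big(\sqrt{d\psi_2(\tau)}+\sqrt n+n^{1/4}\big)\|a\|_2\Big].\tag{18}$$
*If $\Sigma_x=I$, then with high probability, for all $a\in\mathbb R^d$,*
$$\|Xa\|_2\le\tau\|a\|_1+\big(\sqrt{d\psi_2(\tau)}+\sqrt n+n^{1/4}+C\sqrt s\big)\|a\|_2.\tag{19}$$

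**Lower bound on $T(\mu)$.** Suppose $K=T(\mu)$ is finite. Theorem 1(a) with $\eta=1$ gives
$$\beta(\mu)<2/\hat s\le C_1/s.\tag{20}$$
Let $a$ satisfy $Xa=0$ and $\|a\|_1\le1$. Let $A$ be the matrix with first column $a$ and all other columns zero. Start at
$$\Delta_0=-\frac\gamma2\sigma+\frac{\gamma s}2A\in\mathcal D.$$
Here $HA=0$ and $\langle Z,A\rangle=0$. Also $\|\sigma\|_H^2\le Cs$ by (9). Hence $\mathcal E_{-1}\le C\mu\gamma^2s$.

For $k\ge K$, both $P^{(k)}$ and $Q^{(k)}$ have $\ell_1$-norm at most $\delta\gamma s$. By (13) and (20),
$$\mathcal E_k\ge\mu\big(\tfrac12\|P^{(k)}\|_H^2-C\gamma^2s\big)\qquad(k\ge K).$$
Monotonicity and (8) now give
$$\|P^{(K)}\|_H^2\le C\gamma^2s,\qquad\|\Delta_k-\Delta_0\|_F^2\le Ck\mu\gamma^2s\quad\text{for all }k.\tag{21}$$

First take $a=0$. Then
$$\sqrt s\,\|\Delta_K-\Delta_0\|_F\ge\langle\sigma,\Delta_K-\Delta_0\rangle\ge\gamma s/4.$$
By (21), $K\mu\ge c$, and in particular $K\ge1$.

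Next we use the Garnaev–Gluskin theorem [13]: for $n<d$, every subspace of $\mathbb R^d$ of codimension at most $n$ contains a vector with $\|a\|_1=1$ and $\|a\|_2^2\ge c\min\{1,\log(ed/n)/n\}$. Take such a vector in $\ker X$, with its sign chosen so that $\langle\sigma,A\rangle\le0$. By (9) and (21),
$$c\theta\gamma^2s^2\le\|\Delta_0\|_F^2\le2\|P^{(K)}\|_F^2+2\|P^{(K)}-\Delta_0\|_F^2\le C\gamma^2s\big(1+\delta^2s\theta+K\mu\big).$$
Since $\delta\to0$ and $K\mu\ge c$, we conclude that $K\mu\ge c\chi$.

**Lower bound on $T_\star$.** It remains to show that (20) implies
$$1/\mu\ge c\big(1+(d/n)e^{-Cn/s}\big).$$
Testing (2) on a coordinate vector gives $1/\mu\ge c$. Put $\tau^2=(1+C_1n/s)/\kappa_{\min}$. By (17), $\psi_0(\tau)\ge ce^{-Cn/s}$. If $d\psi_0(\tau)\le n$, nothing more is needed.

Otherwise $d\psi_0(\tau)\to\infty$. In distribution, $x_0$ is the sum of $\sqrt{\kappa_{\min}}$ times a standard Gaussian vector and an independent vector. Conditionally on the latter, the coordinates of $x_0$ are independent. Each exceeds $\sqrt{\kappa_{\min}}\,\tau$ in magnitude with probability at least $\psi_0(\tau)$. With high probability, the number $N$ of such coordinates is therefore at least $d\psi_0(\tau)/2$.

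Let $a_i=\mathrm{sign}(x_{0,i})/N$ on these coordinates and $a_i=0$ elsewhere. Since $\|Xa\|_2\ge\langle x_0,a\rangle$,
$$\frac{C_1n}s\ge n\beta(\mu)\ge1+\frac{C_1n}s-\frac{2n}{\mu N}.$$
Thus $1/\mu\ge N/(2n)\ge d\psi_0(\tau)/(4n)$, as required.

**Upper bound on $T_\star$.** By (17) and (18),
$$\|a\|_H^2\le\frac{2\kappa_{\max}\tau^2}n\|a\|_1^2+C_2\Big(1+\frac dne^{-\tau^2/2}\Big)\|a\|_2^2.$$
Take $\tau^2=c_2n/s$, with $c_2$ so small that the first coefficient is at most $1/(2\hat s)$. Take $1/\mu$ equal to the second coefficient. Then $\hat s\beta(3\mu/2)\le1/2$, and Theorem 1(b) with $\eta=1/2$ completes the proof. ∎

### A.3 Proof of Theorem 3

Since $\hat s=(1+o(1))s$, it suffices to estimate $s\beta$.

Let $\mathcal A$ be the set of indices of the non-zero rows or columns of $\Gamma_\star$, so that $|\mathcal A|\le2s$. We have $\Sigma_e=I-\Gamma_\star^T\Gamma_\star$. Hence the columns of $X$ outside $\mathcal A$ form a standard Gaussian matrix, independent of the columns in $\mathcal A$.

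**Case (i), $\Lambda\ge1+\eta$.** Fix $i\notin\mathcal A$ and let $u=X_i/\|X_i\|_2$. The variables $z_j=\langle X_j,u\rangle$, for $j\notin\mathcal A\cup\{i\}$, are independent standard Gaussians. Let $N=\lceil s\log(d/s)\rceil$.

For each fixed $\zeta\in(0,1)$, (17) shows that the expected number of $j$ with $z_j^2>2(1-\zeta)\log(d/s)$ is much larger than $N$. So with high probability, the $N$ largest values of $|z_j|$ are at least $(1-o(1))\sqrt{2\log(d/s)}$.

Put $y^2=(1+\eta)(1-\mu/2)$ with $y>0$, and $x=\mu y/(2-\mu)$. The hypothesis reads $2s\log(d/s)/n\ge y^2$. Let $a_i=x/\sqrt s$, let $a_j=\mathrm{sign}(z_j)/N$ on the $N$ selected coordinates, and let $a$ vanish elsewhere. Then
$$\|a\|_1=1+o(1),\qquad s\|a\|_2^2=x^2+o(1),\qquad\sqrt s\,\|a\|_H\ge\sqrt{s/n}\,\langle u,Xa\rangle\ge x+y-o(1).$$
Consequently,
$$s\beta(\mu)\ge(x+y)^2-\frac{2x^2}\mu-o(1)=1+\eta-o(1).$$

**Case (i), $\Lambda\le1-\eta$.** Now $s=o(n)$. Take $\tau^2=2\log(d/s)$, so that $d\psi_2(\tau)\le s$. By (19),
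$$\|a\|_H\le\frac\tau{\sqrt n}\|a\|_1+(1+o(1))\|a\|_2.$$
Apply $(y+z)^2\le y^2/(1-p)+z^2/p$ with $p=(1+2\eta')\mu/2<1$. For sufficiently small $\eta'$, this gives
$$s\beta((1+\eta')\mu)\le\frac{s\tau^2}{n(1-p)}=\Lambda\,\frac{1-\mu/2}{1-p}\le1-\frac\eta2.$$

**Case (ii).** All $\psi_i$ and $h$ are evaluated at $\tau$. Gaussian integration by parts gives $\tau\psi_1+\psi_2=\psi_0$. Put
$$N=d\psi_0=\frac{2n}\mu,\qquad p=\frac{\tau\psi_1}{\psi_0}=1-\frac{\psi_2}{\psi_0},\qquad\text{so that }h=\frac{\tau^2}p.$$
Since $\psi_0\le2/(2+\eta)$, we have $\tau\ge c$. By (17), $c\le p<1$. Also $N/n\to\infty$.

Suppose $\Lambda\ge1+\eta$. Let $a_i=\mathrm{sign}(x_{0,i})(|x_{0,i}|-\tau)_+$, and recall that $x_0\sim\mathcal N(0,I)$. By (17), $\|a\|_1$ and $\|a\|_2^2$ have relative variance $O(1/N)$. So with high probability,
$$\|a\|_1=(1+o(1))\frac{Np}\tau,\qquad\|a\|_2^2=(1+o(1))N(1-p).$$
It follows that $\langle x_0,a\rangle=\tau\|a\|_1+\|a\|_2^2=(1+o(1))N$, and
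$$n\beta(\mu)\ge\frac{\langle x_0,a\rangle^2-N\|a\|_2^2}{\|a\|_1^2}=(1+o(1))h.$$
Thus $s\beta(\mu)\ge1+\eta-o(1)$.

Suppose $\Lambda\le1-\eta$. Since $h\ge c$, we have $s\le Cn=o(N)$. By (19),
$$\|Xa\|_2\le\tau\|a\|_1+\sqrt N\big(\sqrt{1-p}+o(1)\big)\|a\|_2.$$
The Cauchy–Schwarz inequality gives
$$\|Xa\|_2^2\le\Big[\frac p{1+\eta/2}+(1+\eta')(1-p)+o(1)\Big]\Big[(1+\eta/2)h\|a\|_1^2+\frac N{1+\eta'}\|a\|_2^2\Big].$$
As $p\ge c$, the first bracket is at most one for sufficiently small $\eta'$. Hence
$$s\beta((1+\eta')\mu)\le(1+\eta/2)\Lambda\le1-\eta/2.\qquad∎$$

### A.4 Proof of Theorem 4

The hypotheses force $s\to\infty$, so Assumption 2 holds with $r=1$ and $\gamma=1/2$. The claim is immediate for $k=0$.

**Small steps.** Let $\mu<d^{\varepsilon-1}$. Projection onto $\mathcal K$ is entrywise soft thresholding, so it increases no magnitude. Also $\|H\Delta_k-Z\|_\infty\le Cs$. For $k\le d^{1-2\varepsilon}$, we get $\|\Gamma_k\|_\infty\le Ck\mu s=o(1)$. Hence $\|\Delta_k\|_F\ge\sqrt s/4$.

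**The first iterate for larger steps.** Let $d^{\varepsilon-1}\le\mu\le1/v$. We show that the last column of $\Gamma_1$ receives a constant fraction of the budget.

Put $M=X^TY/n=H\Gamma_\star+Z$ and $\Phi(\lambda)=\sum_{i,j}(|M_{ij}|-\lambda)_+$. Then
$$(\Gamma_1)_{ij}=\mu\,\mathrm{sign}(M_{ij})(|M_{ij}|-\hat\lambda)_+,$$
where $\hat\lambda$ is the least $\lambda\ge0$ with $\mu\Phi(\lambda)\le s/2$. By (10), the entries of $M$ are $\frac12+o(1)$ on $S$ and $o(1)$ off $S$.

The first $d-1$ series form a VAR model that does not involve $v$. Applying (10) to it, with high probability,
$$|M_{ij}|\le C_0\sqrt{\log d/n}\qquad\text{for }i,j<d,\ (i,j)\notin S,$$
where $C_0$ is an absolute constant. Choose $v=\max\{10,2C_0^2/\varepsilon\}$, and put
$$\nu=\|Y_d\|_2/n,\qquad\nu'=\|X_d\|_2/n,\qquad\lambda_1=\nu\sqrt{\varepsilon\log d}.$$
With high probability $\nu=(1+o(1))\sqrt{v/n}$, so all the entries just bounded are smaller than $\lambda_1$. The vectors $X_d$ and $Y_d$ share all but their end terms, so $\nu'/\nu=1+O_P(1/n)$.

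Let $\mathcal I=\{s+1,\dots,d-1\}$ and
$$F(\lambda)=\sum_{i\in\mathcal I}(|M_{id}|-\lambda)_+,\qquad\tilde F(\lambda)=\sum_{j\in\mathcal I}(|M_{dj}|-\lambda)_+,\qquad m(\lambda)=|\mathcal I|\,\nu\,\psi_1(\lambda/\nu).$$
We claim that, with high probability,
$$F(\lambda)=(1+o(1))m(\lambda),\qquad\tilde F(\lambda)=(1+o(1))m(\lambda),\qquad\text{uniformly on }\{m(\lambda)\ge1\}.\tag{22}$$

Condition on the last series. The entries in $F$ are then independent $\mathcal N(0,\nu^2)$ variables. So $F$ has mean $m$ and, by (17), variance at most $C\nu m$. Fix $\zeta\in(0,1)$. Apply Chebyshev's inequality with relative error $\zeta$ at $\lambda=0$ and at the points where $m=(1+\zeta)^l/2$, $l=0,1,\dots$. The total failure probability is at most $C\nu/\zeta^3=o(1)$. Monotonicity of $F$ extends the estimate between these points.

The same argument applies to $\tilde F$ with $\nu'$ in place of $\nu$. On $\{m\ge1\}$ we have $\lambda/\nu=O(\sqrt{\log d})$. Also $|(\log\psi_1)'(\tau)|=\psi_0(\tau)/\psi_1(\tau)\le C(1+\tau)$. The two conditional means therefore have ratio $1+O_P(\log d/n)$. This proves (22).

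By (17) and the bounds on $\mu$, $s$ and $n$,
$$\mu m(\lambda_1)\ge\frac{c\,d^{\varepsilon/2}}{\sqrt n\,\log d}\ge s.$$
Hence $\hat\lambda>\lambda_1$. Choose $\lambda_2>\lambda_1$ with $\mu m(\lambda_2)=s/6$. At this level, apart from the entries in $F$ and $\tilde F$, only $S$ and $2s+1$ entries of size $o(1)$ can contribute to $\Phi$. Thus
$$\mu\Phi(\lambda_2)\le\mu\big(F(\lambda_2)+\tilde F(\lambda_2)+s\big)\le\Big(\frac13+\frac1{10}+o(1)\Big)s<\frac s2.$$
So $\hat\lambda\le\lambda_2$, and the last column $a$ of $\Gamma_1$ satisfies $\|a\|_1\ge\mu F(\lambda_2)\ge s/7$.

**The energy after one step.** Since $\langle Xa,Y_d\rangle/n=\langle a,M_d\rangle\ge\lambda_1\|a\|_1$, the Cauchy–Schwarz inequality gives
$$\|a\|_H^2\ge\frac{\varepsilon\log d}n\|a\|_1^2\ge\frac{\varepsilon s^2\log d}{49n}\ge s.$$
Let $Q$ consist of the last column of $\Gamma_1$, with all other columns zero, and let $P=\Delta_1-Q$. Negating a column preserves the $\ell_1$-norm, so $P-Q\in\mathcal D$.

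Off $S$, the entries of $\Gamma_1$ are $o(\mu)$ and their total magnitude is at most $s/2$. Their squared Frobenius norm is therefore $o(\mu s)$. In particular, $\|Q\|_F^2=o(\mu s)$.

The matrix $P$ is supported on $S$, where its entries lie in $[-\frac12,0]$, and on the last row. Each of its columns has at most two non-zero entries. By (10), $\|P\|_H^2\le s/4+o(s)$ and $\langle Z,P\rangle=o(s)$. Now (6) and Lemma 1 give, for all $k\ge1$,
$$\mathcal E_k\le\mathcal E(P+Q,P-Q)\le-\frac\mu2\|a\|_H^2\le-\frac{\mu\varepsilon s^2\log d}{98n}.$$
Since $\mu\le1/\kappa_{\max}$, (9) gives $\beta(\mu)\le C\log d/n$. As $\xi^2=s\log d/n$ and $s\to\infty$, (13) yields $\|Q^{(k)}\|_1\ge cs$ for all $k\ge1$. The theorem follows from (5). None of the events used depends on $\mu$. ∎

## B Proof of Corollary 1

Here $s=o(d)$, $\chi\asymp1$ and $n=d^{\alpha+o(1)}$. Let $\mu=d^{-y}$ with $0<y<1-\alpha$. In Theorem 3(ii), we then have $\psi_0(\tau)=d^{\alpha+y-1+o(1)}$. By (17) and $\tau\psi_1+\psi_2=\psi_0$,
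$$h(\tau)=(1+o(1))\tau^2=(2+o(1))(1-\alpha-y)\log d.$$
Hence $\Lambda\to(1-\alpha-y)/b$.

If $(1-\alpha-b)_+<y<1-\alpha$, Theorem 1(b) applies and gives $T_\star\le Cd^y\log d$.

If $0<y<1-\alpha-b$, Theorem 1(a) applies. By monotonicity of $\beta$, it also applies to every larger step size. For smaller step sizes, Theorem 2 gives $T(\mu)\ge cd^y$. So $T_\star\ge cd^y$.

Let $y$ approach $(1-\alpha-b)_+$. When this limit is zero, use $T_\star\ge1$ for the lower bound. ∎

## C Proof of auxiliary lemmas

### C.1 Proof of Lemma 1

Up to a term that does not involve $V$,
$$\mathcal E(\Delta_k,V)=\tfrac12\|V-\Delta_k+\mu(H\Delta_k-Z)\|_F^2.$$
So $\Delta_{k+1}$ minimizes this $1$-strongly convex function over the convex set $\mathcal D$. This gives (7).

Taking $W=\Delta_{k-1}$ and using the symmetry of $\mathcal E$, we obtain
$$\tfrac12\|\Delta_{k+1}-\Delta_{k-1}\|_F^2\le\mathcal E_{k-1}-\mathcal E_k.$$
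Thus the energy is non-increasing. Since $\Delta_{-1}=\Delta_0$, the difference $\Delta_k-\Delta_0$ is a sum of at most $k$ distinct increments $\Delta_{i+1}-\Delta_{i-1}$ with $0\le i\le k-1$. The Cauchy–Schwarz inequality gives (8). ∎

### C.2 Proof of Lemma 2

This is the standard argument of [2, 3]. For unit vectors $a,a'$, the variable $a^THa'$ is a quadratic form in a standard Gaussian vector. Its matrix has spectral norm at most $\kappa_{\max}/n$ and Frobenius norm at most $\kappa_{\max}/\sqrt n$. The Hanson–Wright inequality [14] gives
$$P\big(|a^T(H-\Sigma_x)a'|>\kappa_{\max}u\big)\le2e^{-cn\min(u,u^2)}.\tag{23}$$
A union bound over $O(d^2)$ pairs bounds the last two terms in (10).

For $Z$, successive conditioning shows that
$$\exp\big(\lambda nZ_{ij}-\lambda^2n(\Sigma_e)_{jj}H_{ii}/2\big)$$
has mean one for every real $\lambda$. Hence
$$P(|Z_{ij}|>u,\ H_{ii}\le2\kappa_{\max})\le2e^{-nu^2/(4\kappa_{\max}^2)}.$$
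Another union bound completes (10).

For (9), let $m=\lfloor c_1/\theta\rfloor$, which tends to infinity. Take a $1/4$-net of the unit sphere of each coordinate subspace of dimension $2m$. The logarithm of the total number of points is at most
$$2m\log(9ed/m)\le2c_1n\big(2+\log(9/c_1)\big).$$
For small $c_1$, (23) therefore gives, with high probability, $|a^T(H-\Sigma_x)a|\le\kappa_{\min}/54$ for all $2m$-sparse unit vectors $a$.

Lemma 12 in the supplement of [3] states that if $|a^TDa|\le u$ for all $2m$-sparse unit vectors, then
$$|a^TDa|\le27u\big(\|a\|_2^2+\|a\|_1^2/m\big)\quad\text{for all }a.$$
Taking $D=H-\Sigma_x$ proves (9). ∎

### C.3 Proof of Lemma 3

Let $s_j$ be the size of the support of the $j$-th column of $\Gamma_\star$. For any matrix $P$, let $u_j$ and $p_j$ be the $\ell_1$-norms of $P_j$ on and off this support. Let $m_j=-\langle\sigma_j,P_j\rangle\le u_j$. By (9),
$$u_j\le\sqrt{s_j}\,\|P_j\|_2\le C\sqrt{s_j}\big(\|P_j\|_H+\sqrt\theta\,(u_j+p_j)\big).$$
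Since $r\theta\to0$, we obtain, uniformly in $P$ and $j$,
$$u_j\le C\sqrt{s_j}\,\|P_j\|_H+o(1)\,p_j.\tag{24}$$

**The size of $\hat s$.** Summing (24) gives
$$\Psi(P)=\sum_j(m_j-p_j)\le C\sqrt s\,\|P\|_H,$$
so $\hat s\le Cs$. Conversely, $\Psi(-\sigma)=s$ and $\|\sigma\|_H^2\le Cs$ by (9). So $\hat s\ge cs$.

If $\Sigma_x=I$, then $\|H\sigma-\sigma\|_\infty=o(1)$ by (10). Thus $\|\sigma\|_H^2=(1+o(1))s$, which gives $\hat s\ge(1-o(1))s$. In the other direction, (24) gives
$$-\langle\sigma,P\rangle\le\|\sigma\|_H\|P\|_H+o(1)\sum_j(u_j+p_j)\le(1+o(1))\sqrt s\,\|P\|_H+\sum_jp_j.$$
Hence $\hat s\le(1+o(1))s$.

**Proof of (11).** Suppose $P\pm Q\in\mathcal D$, and let $q_j$ be the off-support $\ell_1$-norm of $Q_j$. Average the inequalities $\Psi(P+Q)\ge0$ and $\Psi(P-Q)\ge0$. The triangle inequality gives
$$\sum_j\max(p_j,q_j)\le\sum_jm_j.\tag{25}$$
Together with (24), this yields
$$\sum_j(u_j+p_j+q_j)\le C\sqrt s\,\|P\|_H.\tag{26}$$
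Since $\|Q_S\|_1\le\sqrt s\,\|Q\|_F$, (11) follows.

**Proof of (12).** Let $L=\lceil\sqrt{s/r}\rceil$. Then $L\le d$, $L\to\infty$ and $Lr=o(s)$. Let $J$ index the $L$ largest values of $q_j$. By (25),
$$\sum_{j\in J}q_j\le\sum_{j\notin J}(m_j-p_j)+\sum_{j\in J}u_j.$$
The first sum on the right is $\Psi$ evaluated at $P$ with its columns in $J$ set to zero. It is therefore at most $\sqrt{\hat s}\,\|P\|_H$. By (24) and (26), the second sum is at most
$$\big(C\sqrt{Lr}+o(\sqrt s)\big)\|P\|_H=o(\sqrt s)\|P\|_H.$$
For $j\notin J$, we have $q_j\le L^{-1}\sum_iq_i$. Hence
$$\sum_jq_j^2\le\Big(\sum_{j\in J}q_j\Big)^2+\frac1L\Big(\sum_jq_j\Big)^2\le(1+o(1))\,\hat s\,\|P\|_H^2.$$
Finally,
$$\|Q_j\|_1^2\le(q_j+\sqrt r\|Q_j\|_2)^2\le(1+1/L)q_j^2+(1+L)r\|Q_j\|_2^2.$$
Summing over $j$ proves (12). ∎

### C.4 Proof of Lemma 4

For $\|u\|_2=1$ and $\|a\|_2\le1$, consider the Gaussian processes
$$\kappa_{\max}^{-1/2}\langle u,Xa\rangle-\tau\|a\|_1\qquad\text{and}\qquad\langle g',u\rangle+\langle g,a\rangle-\tau\|a\|_1,$$
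where $g',g$ are independent standard Gaussian vectors. Their means agree. The increment variance of the first is at most
$$\|ua^T-u'a'^T\|_F^2=\|a-a'\|_2^2+\langle a,a'\rangle\|u-u'\|_2^2\le\|a-a'\|_2^2+\|u-u'\|_2^2,$$
which is the increment variance of the second.

By the Sudakov–Fernique inequality [15, Theorem 2.2.3], the expected supremum of the first process is at most that of the second. The latter is at most $\sqrt n+\sqrt{d\psi_2(\tau)}$. The first supremum is a $1$-Lipschitz function of a standard Gaussian vector. It therefore exceeds its mean by $n^{1/4}$ with probability at most $e^{-\sqrt n/2}$. Homogeneity gives (18). The same proof applies to a standard Gaussian matrix, with $\kappa_{\max}$ replaced by $1$.

Now let $\Sigma_x=I$, and let $\mathcal A$ be as in Section A.3. Let $G_{\mathcal A}$ be an independent $n\times|\mathcal A|$ standard Gaussian matrix. By (23) and a net argument, with high probability,
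$$\|X_{\mathcal A}^TX_{\mathcal A}/n-I\|\le C\big(\sqrt{s/n}+s/n\big),$$
and the same bound holds for $G_{\mathcal A}$.

If $2s\le n$, the singular values of both matrices lie within $C\sqrt s$ of $\sqrt n$. Choose an orthogonal matrix $O$, depending only on $(X_{\mathcal A},G_{\mathcal A})$, that maps the isometric polar factor of $X_{\mathcal A}$ to that of $G_{\mathcal A}$. If $2s>n$, take $O=I$. In both cases,
$$\|OX_{\mathcal A}-G_{\mathcal A}\|\le C\sqrt s.$$
The matrix $X_{\mathcal A^c}$ is standard Gaussian and independent of $(X_{\mathcal A},G_{\mathcal A})$. Hence $G=[G_{\mathcal A},OX_{\mathcal A^c}]$ is standard Gaussian, and
$$\|Xa\|_2=\|OXa\|_2\le\|Ga\|_2+C\sqrt s\,\|a\|_2.$$
Applying the first part to $G$ proves (19). ∎
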